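# Learning $k$-body Hamiltonians via one-stage sparse recovery

Claude

*Autonomous unpublished manuscript*

Characterizing a quantum device often amounts to inferring its Hamiltonian from the dynamics it generates [1, 2]. When the interactions are few-body and only a few of them matter, this is a sparse-recovery problem, which compressed sensing solves with few experiments and Heisenberg-limited evolution time [3, 4]. The convex programs used there, however, carry one variable for each of the $O(n^k)$ Pauli strings of weight at most $k$ on $n$ qubits.

Schreiber and Eisert [5] removed this bottleneck. Their main theorem provides an $O(s)$-sparse estimate $\hat\mu$ of the coefficient vector $\mu$ such that, with probability at least $1-\delta$,

$$
\|\mu-\hat\mu\|^2\le(1+CL\varepsilon_{\rm cs})\,\|\mu-[\mu]_s\|^2+C\sum_{i=1}^L\rho_i^2 . \tag{1}
$$

Here $\|\cdot\|$ is the Euclidean norm, $[\mu]_s$ keeps the $s$ entries of largest modulus, $\varepsilon_{\rm cs}$ is an accuracy parameter, and $C$ is an absolute constant. The data are taken in $L=O(3^k\log(s/\delta))$ random product bases, and $\rho_i^2$ is the normalized energy of the measurement errors in the $i$-th basis. The query count and the decoding time are nearly linear in $s$ and polylogarithmic in $n$.

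Their argument has two stages. A first sketch identifies a list of candidate terms. A second, independent sketch estimates each candidate from the repetitions in which it collides with no other candidate. To preserve this independence, the errors must be nonanticipating, that is, those of the first stage may not depend on the second sketch.

This division is common in sublinear-time recovery. It underlies the scheme of Gilbert, Li, Porat and Strauss [6], and the recent schemes of Refs. [7, 8] also check their candidates against a separate CountSketch [9]. For Walsh–Hadamard measurements, Amrollahi, Zandieh, Kapralov and Krause [10] reach an $\ell_2/\ell_2$ guarantee by hashing and iterated subtraction, and Cheraghchi and Lyu [11] by tree search and least squares.

**Our contribution.** We give a short proof of Eq. (1) in the access model of Ref. [5], using only measurements of its first-stage type and a different decoder. The idea is to read each hash bucket through a soft threshold that is *exact* on an isolated term, *Lipschitz* in the data, and *nonzero for at most two terms*. We then take medians and truncate once.

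These three properties separate the randomness from the errors. The probabilistic part of the proof concerns only error-free data and consists of Markov's inequality and a union bound. The errors enter afterwards, through a deterministic Lipschitz estimate. There is no second sketch, no analysis of a candidate list, and no bookkeeping of collisions among candidates.

The shorter proof also gives more. For each fixed $k$-body Hamiltonian:

- The bound holds for all measurement errors simultaneously, so nonanticipation is not needed.
- The factor $1+CL\varepsilon_{\rm cs}$ improves to $1+C\varepsilon_{\rm cs}$. This lowers the query overhead for approximately sparse Hamiltonians from $\tilde O(9^k)$ to $\tilde O(3^k)$.
- The decoder is deterministic, and its running time is a worst-case bound.

The resource bounds of Ref. [5] are all retained, with one logarithm of $1/\varepsilon_{\rm cs}$ counted in the number of repetitions instead of the number of buckets.

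The measurement primitive and the BCH-type code follow Ref. [5], and the random bases go back to Ref. [3]. Our soft threshold is a continuous counterpart of the singleton tests in sparse Walsh–Hadamard algorithms [12]. Merging independent sparse estimates by medians appears in work of Price and Song [13], and truncating to $2s$ terms is an idea of Price and Woodruff [14]. The recovery proof is self-contained apart from two textbook algorithms stated in Sect. II. The bound on the evolution time also uses the frequency estimation of Ref. [3].

**I. Setting and access model.** Let $n\ge2$ and $1\le k\le n$, and fix

$$
H=\sum_{P\in\mathcal P_n^{(k)}}\mu_PP ,
$$

where $\mathcal P_n^{(k)}$ is the set of non-identity Pauli strings of weight at most $k$. A *label* is a vector $c\in\mathbb F_2^n$ of weight between $1$ and $k$, stored as the list of its nonzero positions. A basis $\beta\in\{x,y,z\}^n$ assigns to each label the string $P_{\beta,c}=\bigotimes_i(\sigma^{\beta_i})^{c_i}$. These strings form the *sector* of $\beta$, and we write $x_c=\mu_{P_{\beta,c}}$ for their coefficients.

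With $\chi_b(c)=(-1)^{b\cdot c}$, the part of $H$ in this sector has eigenvalues $\lambda_b=\sum_cx_c\chi_b(c)$ for $b\in\mathbb F_2^n$. A query $(\beta,b)$ returns an estimate of $\Delta_b=\lambda_b-\lambda_0$, obtained by phase estimation with interleaved single-qubit Pauli operations [3, 5].

Decoding time counts operations on the data, with real arithmetic and square roots at unit cost. As in Ref. [5], setting up and reading out the $n$-qubit experiments is charged separately. The notation $\tilde O$ hides factors polylogarithmic in its argument and in the inverse accuracies and failure probabilities. We work in a single sector until Sect. V.

**II. The measurement primitive.** Let $B=2^r$. Draw a linear map $h:\mathbb F_2^n\to\mathbb F_2^r$ and a shift $a\in\mathbb F_2^n$ uniformly and independently. Since $\chi_{a+h^Tu}(c)=\chi_a(c)(-1)^{u\cdot hc}$, orthogonality of characters gives, for every bucket $v\ne0$,

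$$
Y_{h,a}(v):=\frac1B\sum_{u\in\mathbb F_2^r}(-1)^{u\cdot v}\Delta_{a+h^Tu}=\sum_{c:\,hc=v}\chi_a(c)\,x_c . \tag{2}
$$

The offset $\lambda_0$ affects only the bucket $v=0$, which we discard. Two distinct vectors of $\mathbb F_2^n$ share a bucket with probability $1/B$, and their signs $\chi_a$ are orthogonal on average over $a$.

To make labels readable from their buckets, we shift $a$ by the rows of a code. We use two standard facts.

(a) For every $N$ there is a linear encoding $\mathbb F_2^N\to\mathbb F_2^{O(N)}$ that can be constructed, applied, and decoded from a fixed positive fraction of errors in deterministic time $\mathrm{poly}(N)$ [15].

(b) The field $\mathbb F_{2^\nu}$ can be constructed [16], and the roots of a degree-$d$ polynomial over it found [17], in deterministic time $\mathrm{poly}(\nu,d)$.

**Lemma 1 (Label code).** *There are an absolute constant $\gamma\in(0,1/2)$ and a linear map $G:\mathbb F_2^n\to\mathbb F_2^\ell$ with $\ell=O(k\log n)$ such that, for every label $c$, one can compute $Gc$ from $c$, and $c$ from any string within Hamming distance $2\gamma\ell$ of $Gc$, in deterministic time $\mathrm{poly}(k,\log n)$.*

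*Proof.* This is BCH syndrome decoding [18, 19]. Let $\nu=\lceil\log_2(n+1)\rceil$, and for $1\le i\le n$ let $\alpha_i\in\mathbb F_{2^\nu}$ have the binary digits of $i$ as its coordinates. The power sums $\pi_t=\sum_{i:c_i=1}\alpha_i^t$ with $1\le t\le2k$ form $2k\nu$ bits that are linear in $c$. Let $Gc$ be their encoding under (a), and let $2\gamma$ be the fraction of errors corrected there.

It remains to find $c$ from the power sums. For $f=\sum_{j\le k}f_jX^j$ and $1\le t\le k$, we have

$$
\sum_jf_j\pi_{t+j}=\sum_{i:\,c_i=1}f(\alpha_i)\,\alpha_i^t .
$$

The $\alpha_i$ are distinct and nonzero, so by Vandermonde's determinant these $k$ sums all vanish exactly when $f(\alpha_i)=0$ for every $i$ with $c_i=1$. The monic solution of least degree, found by linear algebra, is therefore $\prod_{i:c_i=1}(X-\alpha_i)$. Its roots give $c$ by (b). On other inputs, we stop the decoder at the same time bound and discard any output that is not a label. ∎

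Let $g_1,\dots,g_\ell$ be the rows of $G$, and define the unit vectors $w_c=\ell^{-1/2}(\chi_{g_j}(c))_{j\le\ell}$. One *repetition* evaluates Eq. (2) at the shifts $a+g_1,\dots,a+g_\ell$, which takes $B\ell$ queries. Each bucket $v\neq0$ then holds the vector

$$
y_v:=\ell^{-1/2}\big(Y_{h,a+g_j}(v)\big)_{j\le\ell}=\sum_{c:\,hc=v}\chi_a(c)\,x_c\,w_c . \tag{3}
$$

The *sketch* consists of $R$ independent repetitions $(h_t,a_t)$, with $R$ odd. The experiment supplies $\tilde Y=Y+e$ for an arbitrary residual $e$, and hence vectors $\tilde y^t_v$ in place of $y^t_v$. We normalize the residual energy as in the identification stage of Ref. [5]:

$$
\rho^2=\frac{\|e\|^2}{\ell R}=\frac1R\sum_{t=1}^R\sum_{v\ne0}\|\tilde y^t_v-y^t_v\|^2 . \tag{4}
$$

**III. Identification and estimation in one step.** Write $(u)_+=\max\{u,0\}$ and $\Lambda=2/\gamma$. For a label $c$ and $y\in\mathbb R^\ell$, define

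$$
\phi_c(y)=\frac{\operatorname{sgn}\langle y,w_c\rangle}{\gamma}\,\Big(|\langle y,w_c\rangle|-(1-\gamma)\|y\|\Big)_+ . \tag{5}
$$

This function vanishes outside a narrow double cone around $w_c$.

**Lemma 2 (Reading a bucket).** *For all labels $c$, all $\alpha\in\mathbb R$ and all $y,y'\in\mathbb R^\ell$:*

*(i) $\phi_c(\alpha w_c)=\alpha$.*

*(ii) $|\phi_c(y)-\phi_c(y')|\le\Lambda\|y-y'\|$.*

*(iii) At most two labels have $\phi_c(y)\ne0$. They and their values can be computed from $y$ in time $\mathrm{poly}(k,\log n)$.*

*Proof.* Part (i) follows by substitution. For (ii), the soft threshold $\operatorname{sgn}(u)(|u|-\vartheta)_+$ is $1$-Lipschitz in $u$ and in $\vartheta\ge0$, and both $\langle y,w_c\rangle$ and $(1-\gamma)\|y\|$ are $1$-Lipschitz in $y$.

For (iii), suppose that $\phi_c(y)>0$, and let $J$ be the set of positions with $y_j(w_c)_j>0$. By the Cauchy–Schwarz inequality,

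$$
(1-\gamma)\|y\|<\langle y,w_c\rangle\le\|y\|\sqrt{|J|/\ell},
$$

so $|J|>(1-2\gamma)\ell$. The bit string marking the negative entries of $y$ agrees with $Gc$ on $J$, so $c$ is the output of the decoder of Lemma 1 on that string. If $\phi_c(y)<0$, the same argument applies to $-y$. ∎

The recovery algorithm is now

$$
\tilde z^t_c=\chi_{a_t}(c)\,\phi_c\big(\tilde y^t_{h_tc}\big),\qquad z_c=\operatorname*{median}_{1\le t\le R}\ \tilde z^t_c,\qquad\hat x=[z]_{2s}, \tag{6}
$$

with $\tilde z^t_c=0$ if $h_tc=0$. This defines an estimate for every label, but computing it requires no enumeration of labels. For each bucket $v$, we list the at most two labels from (iii) and keep those with $h_tc=v$. This produces all nonzero $\tilde z^t_c$, of which there are at most $2BR$, and sorting them gives $z$ and $\hat x$. Including the fast Walsh–Hadamard transforms in Eq. (2), the time is $\tilde O(BR\,\mathrm{poly}(k,\log n))$.

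**IV. Guarantee in a single sector.** For an integer $s\ge1$ and $\varepsilon,\delta\in(0,1/2)$, let $B$ be the least power of two with $B\ge64s/\varepsilon$, and set

$$
m=\lceil\log_2(6B/\delta)\rceil,\qquad R=4m+1,\qquad C=128\Lambda^2 . \tag{7}
$$

**Theorem 1 (One-sector recovery).** *Fix a real vector $x$ indexed by the labels. With probability at least $1-\delta$ over the sketch, the $2s$-sparse output of Eq. (6) satisfies, for every residual $e$,*

$$
\|x-\hat x\|^2\le(1+C\varepsilon)\,\|x-[x]_s\|^2+C\rho^2 . \tag{8}
$$

The residual may depend on $x$ and on the entire sketch. Only $x$ is fixed in advance, as it must be for an $\ell_2/\ell_2$ guarantee from few measurements [20].

Ref. [5] quotes $\tilde O(s/\varepsilon)$ buckets and $O(\log(s/\delta))$ repetitions per stage. Here $B=O(s/\varepsilon)$ carries no logarithm, while $R=O(\log(s/(\varepsilon\delta)))$ carries an additional $\log(1/\varepsilon)$. Thus $BR=\tilde O(s/\varepsilon)\cdot O(\log(s/\delta))$, and the measurement budget is the same.

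The theorem follows from an entrywise bound on $z$ and a lemma on truncation.

**Lemma 3 (Entrywise bound).** *Fix $x$ and a number $\tau\ge\|x-[x]_s\|$, and put $\theta=\Lambda\tau\sqrt{\varepsilon/s}$. With probability at least $1-\delta$ over the sketch, for every residual $e$,*

$$
\sum_c\big(|z_c-x_c|-\theta\big)_+^2\le16\Lambda^2\rho^2 . \tag{9}
$$

*Proof.* We first consider error-free data. Let $z^t_c$ be the value of $\tilde z^t_c$ for $e=0$. Say that $c$ *fails* in repetition $t$ if $|z^t_c-x_c|>\theta$, and let $p_c$ be the probability of this event. We claim that

$$
p_c\le\frac1{32}\qquad\text{and}\qquad\sum_cp_c\le3B . \tag{10}
$$

Let $S$ be the support of $[x]_s$. In a given repetition, define

$$
I=\sum_{c'\notin S\cup\{c\}:\ hc'=hc}\chi_a(c')\,x_{c'}\,w_{c'} .
$$

Averaging over $a$ removes the cross terms of $\|I\|^2$, and averaging over $h$ then gives $\mathbb E\|I\|^2\le\tau^2/B$. By Markov's inequality, $\Lambda\|I\|>\theta$ has probability at most $s/(\varepsilon B)$. This also holds for $\tau=0$, when $I=0$.

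Except with probability at most $(s+1)/B\le s/(\varepsilon B)$, the bucket $hc$ is nonzero and contains no label of $S\setminus\{c\}$. In that case $y_{hc}=\chi_a(c)x_cw_c+I$, so $|z^t_c-x_c|\le\Lambda\|I\|$ by (i) and (ii). Hence $p_c\le2s/(\varepsilon B)\le1/32$.

A label that fails in repetition $t$ has $z^t_c\ne0$ or $|x_c|>\theta$. By (iii), there are at most $2B$ labels of the first kind. There are at most $s+s/\varepsilon\le B$ of the second kind, since the squared entries outside $S$ sum to at most $\tau^2\le s\theta^2/\varepsilon$. Taking expectations completes the proof of Eq. (10).

As the repetitions are independent, the probability that some label fails more than $m$ times is at most

$$
\sum_c\binom R{m+1}p_c^{m+1}\le2^{4m+1}\,32^{-m}\sum_cp_c\le6B\,2^{-m}\le\delta .
$$

Now fix a sketch in which every label fails at most $m$ times, and let $e$ be arbitrary. Because $z_c$ is a median, at least $2m+1$ repetitions have $|\tilde z^t_c-x_c|\ge|z_c-x_c|$. In at least $m+1\ge R/4$ of them $c$ does not fail, and in those $|\tilde z^t_c-z^t_c|\ge|z_c-x_c|-\theta$. Therefore

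$$
\big(|z_c-x_c|-\theta\big)_+^2\le\frac4R\sum_t(\tilde z^t_c-z^t_c)^2 .
$$

By (iii), at most four labels in bucket $v$ of repetition $t$ have $\tilde z^t_c\ne z^t_c$. By (ii), each of these differences is at most $\Lambda\|\tilde y^t_v-y^t_v\|$ in modulus. Summing over $c$ and using Eq. (4) gives Eq. (9). ∎

**Lemma 4 (Truncation).** *Let $x,z$ be real vectors on a common finite index set, and let $S$ and $U$ be the supports of $[x]_s$ and $[z]_{2s}$. For every $\theta\ge0$,*

$$
\|x-[z]_{2s}\|^2\le\|x-[x]_s\|^2+24s\theta^2+8\sum_{c\in S\cup U}\big(|z_c-x_c|-\theta\big)_+^2 .
$$

*Proof.* Put $d_c=|z_c-x_c|$. If $|U|<2s$, fill it up with dummy coordinates on which $x=z=0$. Expanding the left side gives

$$
\|x-[z]_{2s}\|^2=\|x-[x]_s\|^2+\sum_{c\in U}d_c^2+\sum_{i\in S\setminus U}x_i^2-\sum_{j\in U\setminus S}x_j^2 .
$$

Since $|U|\ge2|S|$, we have $|U\setminus S|\ge2|S\setminus U|$. So each $i\in S\setminus U$ can be given two partners $j,j'\in U\setminus S$, with no partner used twice. From $|z_i|\le|z_j|$ we get $|x_i|\le|x_j|+d_i+d_j$, and hence $x_i^2\le2x_j^2+4d_i^2+4d_j^2$. Averaging over the two partners yields

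$$
x_i^2-x_j^2-x_{j'}^2\le4d_i^2+2d_j^2+2d_{j'}^2 .
$$

Summing over $i$, we obtain

$$
\|x-[z]_{2s}\|^2\le\|x-[x]_s\|^2+4\sum_{c\in S\cup U}d_c^2 .
$$

The claim follows from $d_c^2\le2\theta^2+2(d_c-\theta)_+^2$ and $|S\cup U|\le3s$. ∎

*Proof of Theorem 1.* Take $\tau=\|x-[x]_s\|$ in Lemma 3. Lemma 4 then bounds the squared error by $\tau^2+24\Lambda^2\varepsilon\tau^2+128\Lambda^2\rho^2$. ∎

**V. Passing to $k$-body Hamiltonians.** Draw $L=\lceil3^k\ln(2s/\delta)\rceil$ bases uniformly and independently. In each sector, run a sketch with parameters $s$, $\varepsilon_{\rm cs}$ and $\delta/(2L)$. Let $z^{(i)}$ be the vector of medians from the $i$-th sector, indexed by its Pauli strings, and let $\rho_i^2$ be its residual energy.

To merge the sectors, let $\bar z_P$ be the first nonzero estimate $z^{(i)}_P$, or zero if there is none. The output is $\hat\mu=[\bar z]_{2s}$.

**Theorem 2 (Full Hamiltonian recovery).** *Fix $\mu$ supported on $\mathcal P_n^{(k)}$, and let $s\ge1$ and $\varepsilon_{\rm cs},\delta\in(0,1/2)$. With probability at least $1-\delta$ over the bases and sketches, the $2s$-sparse output satisfies, for all residuals,*

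$$
\|\mu-\hat\mu\|^2\le(1+C\varepsilon_{\rm cs})\,\|\mu-[\mu]_s\|^2+C\sum_{i=1}^L\rho_i^2 . \tag{11}
$$

*In particular, Eq. (1) holds.*

*Proof.* Let $S$ and $U$ be the supports of $[\mu]_s$ and $\hat\mu$. Call a string *covered* if it lies in one of the $L$ sectors. Every string of $U$ is covered by construction. A fixed string lies in a random sector with probability at least $3^{-k}$, so all of $S$ is covered except with probability at most $s(1-3^{-k})^L\le\delta/2$.

Put $\tau=\|\mu-[\mu]_s\|$ and $\theta=\Lambda\tau\sqrt{\varepsilon_{\rm cs}/s}$. The restriction of $\mu$ to any sector has best $s$-term error at most $\tau$. Given the bases, Eq. (9) therefore holds in all $L$ sectors with this same $\theta$, except with probability at most $\delta/2$.

For a covered string $P$, the value $\bar z_P$ equals $z^{(i)}_P$ for some sector $i$ containing $P$, even when it is zero. Adding the $L$ inequalities thus gives

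$$
\sum_{P\in S\cup U}\big(|\bar z_P-\mu_P|-\theta\big)_+^2\le16\Lambda^2\sum_{i=1}^L\rho_i^2 ,
$$

and Lemma 4 yields Eq. (11). ∎

The factor $L$ of Eq. (1) is absent because the tail of $\mu$ enters only through the common threshold $\theta$. This threshold is charged to at most $3s$ strings, whatever the number of sectors.

**VI. Resource requirements.** For a tail factor $1+\varepsilon$ with $\varepsilon\in(0,1/2)$, take $\varepsilon_{\rm cs}=\varepsilon/C$. The protocol makes

$$
Q=LRB\ell=\tilde O\big(3^k s\,\varepsilon^{-1}k\log n\big) \tag{12}
$$

nonadaptive queries, where Ref. [5] has $9^k$ in place of $3^k$. The sectors are merged by sorting their nonzero estimates, so the total decoding time is $\tilde O(3^ks\,\varepsilon^{-1}\mathrm{poly}(k,\log n))$ in the worst case.

Now suppose that $H$ has at most $M$ terms, normalized so that $|\mu_P|\le1$. Take $s=M$ and $\varepsilon_{\rm cs}=1/4$, so that the tail term in Eq. (11) vanishes. We use the following result of Ref. [3, Secs. 4.3 and 5.2]. With sufficiently frequent ideal Pauli pulses, one difference $\Delta_b$ can be estimated to additive error $\kappa$, with failure probability $\delta'$, using $\mathrm{polylog}(M/\kappa,1/\delta')$ experiments and evolution time $\kappa^{-1}\mathrm{polylog}(M/\kappa,1/\delta')$.

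With $\delta'=\delta/Q$, all queries have error at most $\kappa$, except with probability at most $\delta$. By Parseval's identity, query errors $\xi_u$ in Eq. (2) produce a residual of energy at most $B^{-1}\sum_u\xi_u^2\le\kappa^2$ for each shift. Hence $\rho_i\le\kappa$ for all $i$. Choosing $\kappa=\epsilon_H/\sqrt{CL}$ gives $\|\mu-\hat\mu\|\le\epsilon_H$ with probability at least $1-2\delta$. The query count and total evolution time are

$$
Q=\tilde O\big(3^kMk\log n\big),\qquad T=\tilde O\Big(L^{3/2}\,\frac{Mk\log n}{\epsilon_H}\Big), \tag{13}
$$

and the decoding time is $\tilde O(3^kM\,\mathrm{poly}(k,\log n))$. These are the bounds of Ref. [5].

**VII. Outlook.** The proof of Lemma 3 uses only pairwise collision probabilities, orthogonal signs, and the three properties in Lemma 2. It may therefore shorten the analysis of other hashing schemes whose buckets admit such a read-out. The factor $L^{3/2}$ in Eq. (13) comes from adding the residual energies of all sectors, and the question of Ref. [5] whether it can be lowered is not addressed here.

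---

[1] H.-Y. Huang, Y. Tong, D. Fang, and Y. Su, *Physical Review Letters* **130**, 200403 (2023).

[2] A. Bakshi, A. Liu, A. Moitra, and E. Tang, in *65th IEEE Symposium on Foundations of Computer Science (FOCS)* (2024), pp. 1037–1050.

[3] M. Ma, S. T. Flammia, J. Preskill, and Y. Tong, arXiv:2410.18928 (2024).

[4] M. Shin and Y. Tong, arXiv:2609.26596 (2026).

[5] F. J. Schreiber and J. Eisert, *Learning $k$-body Hamiltonians via sublinear-time sparse recovery*, preprint.

[6] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, *SIAM Journal on Computing* **41**, 436 (2012).

[7] N. Fischer and V. Nakos, in *66th IEEE Symposium on Foundations of Computer Science (FOCS)* (2025), pp. 1442–1457.

[8] K. Bringmann, N. Fischer, and V. Nakos, arXiv:2607.01427 (2026).

[9] M. Charikar, K. Chen, and M. Farach-Colton, in *International Colloquium on Automata, Languages, and Programming* (2002), pp. 693–703.

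[10] A. Amrollahi, A. Zandieh, M. Kapralov, and A. Krause, in *Advances in Neural Information Processing Systems* **32** (2019).

[11] M. Cheraghchi and J. Lyu, arXiv:2611.25334 (2026).

[12] X. Li, J. K. Bradley, S. Pawar, and K. Ramchandran, arXiv:1508.06336 (2015).

[13] E. Price and Z. Song, in *56th IEEE Symposium on Foundations of Computer Science (FOCS)* (2015), arXiv:1609.00896.

[14] E. Price and D. P. Woodruff, in *52nd IEEE Symposium on Foundations of Computer Science (FOCS)* (2011), pp. 295–304.

[15] J. Justesen, *IEEE Transactions on Information Theory* **18**, 652 (1972).

[16] V. Shoup, *Mathematics of Computation* **54**, 435 (1990).

[17] E. R. Berlekamp, *Mathematics of Computation* **24**, 713 (1970).

[18] W. W. Peterson, *IRE Transactions on Information Theory* **6**, 459 (1960).

[19] Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, *SIAM Journal on Computing* **38**, 97 (2008).

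[20] A. Cohen, W. Dahmen, and R. DeVore, *Journal of the American Mathematical Society* **22**, 211 (2009).
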